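# A Short Proof of the Diffusion Limit of Additive TMCMC, Valid for Every Proposal Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive transformation based Markov chain Monte Carlo (TMCMC) moves all coordinates of the current state by one common random distance, with independent random signs. Dey and Bhattacharya (2019) obtained a Langevin diffusion limit for this algorithm with non-Gaussian proposals. Their argument needs four derivatives of the target, four moment conditions on those derivatives, and finite moments of the proposal. The Cauchy proposal was left as a conjecture.

We give a short proof of their theorem, based on the fact that the averaged acceptance probability is a concave function of the density ratio of the first coordinate. Concavity produces the limiting drift from a central limit theorem with no error rate, and it also bounds the drift by the acceptance probability.

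The proof assumes only that the target has a Lipschitz logarithmic derivative, and it places no condition on the proposal. It therefore settles the Cauchy conjecture as well. The results for targets with bounded support follow by a change of variable.

## 1 Introduction

The efficiency of a Markov chain Monte Carlo (MCMC) algorithm in high dimensions depends on the length of its proposed moves. Short moves explore slowly, while long ones are seldom accepted. For random walk Metropolis (RWM) with Gaussian proposals and an $iid$ product target, Roberts, Gelman and Gilks (1997) resolved this trade-off by showing that a single coordinate, suitably sped up, converges to a Langevin diffusion. The diffusion is fastest at acceptance rate 0.234.

TMCMC, due to Dutta and Bhattacharya (2014), drives all coordinates with a single scalar variable. For its additive version, Dey and Bhattacharya (2017) found a diffusion limit under Gaussian proposals, with optimal acceptance rate 0.439. Dey and Bhattacharya (2019) extended the limit to non-Gaussian proposals and to bounded supports. Our purpose is to prove this extension simply. We begin by describing the algorithm.

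## 2 Additive TMCMC and its scaling problem

Let $f$ be a positive density on $\mathbb R$, and let the target be $\pi_d(x)=\prod_{i=1}^d f(x_i)$, where $d\ge2$. Fix a scale $\ell>0$. Each iteration draws, independently of one another and of the past, a positive variable $\epsilon^*$ and fair signs $b_1,\dots,b_d\in\{-1,1\}$. The law of $\epsilon^*$, called the proposal distribution, does not depend on $d$. With $R=\ell\epsilon^*$, the move from $x$ to

$$
x^*=\Big(x_1+\frac{R\,b_1}{\sqrt d},\ \dots,\ x_d+\frac{R\,b_d}{\sqrt d}\Big)
$$

is accepted with probability $1\wedge\{\pi_d(x^*)/\pi_d(x)\}$. The move is symmetric, so $\pi_d$ is invariant. We start the chain $(X^d_k)_{k\ge0}$ from $\pi_d$ and study

$$
U^d_t=X^d_{[dt],1},
$$

where $[\cdot]$ is the integer part. For processes, $\Rightarrow$ means weak convergence in the Skorohod space $D[0,\infty)$.

With $\Phi$ the standard normal distribution function, put

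$$
s=(\log f)',\qquad \mathbb I=\int s^2f,\qquad \alpha(r)=2\Phi\Big(-\frac{r\sqrt{\mathbb I}}2\Big),\qquad g(\ell)=E\big[R^2\alpha(R)\big]. \tag{2.1}
$$

If $\epsilon^*$ comes from truncating a symmetric density $q$ to $(0,\infty)$, so that its own density is $2q$, then

$$
g(\ell)=4\ell^2\int_0^\infty u^2\,\Phi\Big(-\frac{u\ell\sqrt{\mathbb I}}2\Big)q(u)\,\mathrm du .
$$

Theorem 1 of Dey and Bhattacharya (2019) says that $U^d$ converges to the Langevin diffusion with this speed. It assumes that $f\in C^3$ has a fourth derivative almost everywhere, that $s$ is Lipschitz, that $f'/f$, $f''/f$ and $f'''/f$ lie in $L^4(f)$, and that $f''''/f$ lies in $L^1(f)$. Their proof also requires $\epsilon^*$ to have finite moments. Of these conditions we keep only the Lipschitz continuity of $s$.

## 3 An overview of existing approaches to scaling limits

### 3.1 The generator approach

For the proof of their theorem, Dey and Bhattacharya (2019) refer to Dey and Bhattacharya (2017); an outline is given in Dey and Bhattacharya (2014). We know of no other proof for additive TMCMC.

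Following Roberts et al. (1997), that proof applies the generator of the chain to a smooth test function. It expands the log acceptance ratio, applies Lyapunov's central limit theorem to the signs given the step length, and evaluates the resulting Gaussian integral. A second round of Taylor expansions, of this integral and of the test function, yields the limiting generator. The passage from generators to processes rests on the theory in Ethier and Kurtz (1986). The higher order terms of the expansions are what exclude the Cauchy proposal.

### 3.2 Approaches under weaker regularity

For Gaussian RWM, Durmus, Le Corff, Moulines and Roberts (2017) work under differentiability in $L^p$ mean. They prove tightness and identify the limit points through a martingale problem. Zanella, Bédard and Kendall (2017) treat Lipschitz $s$ by Mosco convergence of Dirichlet forms, together with capacity estimates.

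### 3.3 The martingale approach

Mattingly, Pillai and Stuart (2012) and Pillai, Stuart and Thiéry (2012) consider targets having a density with respect to a Gaussian measure. They split the chain into a drift and a martingale, prove an invariance principle for the martingale, and use the continuity of the map from noise to solution. Our final step follows their scheme.

### 3.4 Approaches based on a single step

Vogrinc and Kendall (2021) and Dobson, Sanz-Serna and Zygalakis (2026) use the symmetry of the Metropolis–Hastings ratio to derive limiting acceptance rates and expected squared jumping distances. Grazzi, Livingstone and Riou-Durand (2026) transfer such limits to randomized step sizes, assuming uniform integrability in the case of the jumping distance. Limits of these one-step averages do not by themselves give convergence of the process.

Section 4 contains our proof. Section 5 deduces the results for bounded supports, Section 6 derives the optimal scales and acceptance rates, and Section 7 concludes.

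## 4 Diffusion limit of additive TMCMC with arbitrary proposals

### 4.1 Formal diffusion result for $iid$ product targets

**Theorem 1.** *Let $f$ be a positive differentiable density on $\mathbb R$ such that $s=(\log f)'$ is Lipschitz, and let $\epsilon^*$ have any distribution on $(0,\infty)$. Then $\mathbb I$ and $g(\ell)$ are positive and finite, and $U^d\Rightarrow U$, where*

$$
\mathrm dU_t=g(\ell)^{1/2}\,\mathrm dB_t+\tfrac12\,g(\ell)\,s(U_t)\,\mathrm dt, \tag{4.1}
$$

*$U_0\sim f$, and $B$ is a standard Brownian motion independent of $U_0$.*

We write $g=g(\ell)$, and $K$ for the Lipschitz constant of $s$. Beyond basic probability and weak convergence, we quote only the martingale invariance principle for small increments, a special case of Theorem 18.2 of Billingsley (1999).

> For each $d$, let $(\zeta_{d,k},\mathcal F_{d,k})_{k\ge1}$ be martingale differences with $|\zeta_{d,k}|\le\delta_d$, where the constants $\delta_d$ tend to $0$. Suppose that $\sum_{k=1}^{[dt]}E[\zeta_{d,k}^2\mid\mathcal F_{d,k-1}]\to gt$ in probability for every $t\ge0$. Then $\big(\sum_{k=1}^{[dt]}\zeta_{d,k}\big)_{t\ge0}\Rightarrow\sqrt g\,B$.

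We first record two facts about the target. Part (a) is the usual information identity; compare Lemma A.1 of Bédard (2007). Part (b) concerns the Hellinger affinity, whose use for product measures goes back to Kakutani (1948).

**Lemma 4.1.**

*(a) We have $0<\mathbb I<\infty$ and $\int s'f=-\mathbb I$.*

*(b) There is $c>0$ such that the even function $\rho(h)=\int\sqrt{f(x)f(x+h)}\,\mathrm dx$ satisfies $\rho(h)\le e^{-c(h^2\wedge1)}$ for all $h$.*

*Proof.* (a) Since $f'=sf$ is locally Lipschitz, $f'(x)-f'(0)=\int_0^x(s'+s^2)f$. Here $s'f$ is integrable and $s^2f\ge0$, so $f'$ has limits, possibly infinite, at $\pm\infty$. Both limits vanish because $f$ is integrable. Hence $\mathbb I=-\int s'f\le K$. Also $\mathbb I>0$, since $f$ is not constant.

(b) With $\psi=\sqrt f$, we have $1-\rho(h)=\frac12\|\psi(\cdot+h)-\psi\|_2^2$. This is continuous in $h$ and tends to $1$ as $|h|\to\infty$. It is positive for $h\ne0$, since a density cannot be periodic. By Fatou's lemma,

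$$
\liminf_{h\to0}\frac{1-\rho(h)}{h^2}\ge\frac12\int(\psi')^2=\frac{\mathbb I}8>0 .
$$

Therefore $1-\rho(h)\ge c(h^2\wedge1)$ for some $c>0$. ∎

By (a), $r^2\alpha(r)$ is positive and bounded on $(0,\infty)$, so $0<g<\infty$.

### 4.2 The averaged acceptance probability given the step length

As in Dey and Bhattacharya (2017), we condition on the step length and apply a central limit theorem to the signs. Let $X=(X_1,X_2,\dots)$ be $iid$ with density $f$, and regard its first $d$ terms as the current state. Fix $r>0$, set $h=r/\sqrt d$, and define

$$
T_\pm=\frac{f(X_1\pm h)}{f(X_1)},\qquad W=\prod_{i=2}^d\frac{f(X_i+hb_i)}{f(X_i)},\qquad A_d(z)=E[\,1\wedge zW\mid X\,]\quad(z\ge0).
$$

Given the state and $R=r$, the first coordinate moves by $\pm h$ with probability $\frac12A_d(T_\pm)$, and otherwise stays put. The random function $A_d$ is concave and nondecreasing, vanishes at $0$, and is independent of $X_1$.

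**Lemma 4.2.** *Let $\sigma=r\sqrt{\mathbb I}$, $G\sim N(-\sigma^2/2,\sigma^2)$ and $A(z)=E[1\wedge ze^G]$. For every $z>0$, $A_d(z)\to A(z)$ in probability. Moreover, $A(1)=\alpha(r)$ and $A'(1)=\alpha(r)/2$.*

*Proof.* Put $\beta(x,y)=y^{-2}\int_0^y\{s(x+u)-s(x)\}\,\mathrm du$. Then $\log W=S+H$, where

$$
S=h\sum_{i=2}^d b_i\,s(X_i),\qquad H=h^2\sum_{i=2}^d\beta(X_i,hb_i).
$$

We have $|\beta|\le K/2$, and $\beta(x,y)\to s'(x)/2$ as $y\to0$ for almost every $x$. Thus $\operatorname{Var}H\le dh^4K^2\to0$, while $EH\to-\sigma^2/2$ by bounded convergence and Lemma 4.1(a). So $E|H+\sigma^2/2|\to0$.

Almost surely $d^{-1}\sum_{i=2}^d s(X_i)^2\to\mathbb I$, which forces $d^{-1}\max_{i\le d}s(X_i)^2\to0$. On this event, for all real $\theta$,

$$
E[e^{\mathrm i\theta S}\mid X]=\prod_{i=2}^d\cos\big(\theta h\,s(X_i)\big)\longrightarrow e^{-\theta^2\sigma^2/2}.
$$

Hence $E[1\wedge ze^{S-\sigma^2/2}\mid X]\to A(z)$ almost surely. Since $y\mapsto1\wedge ze^y$ is 1-Lipschitz, this conditional expectation is within $E|H+\sigma^2/2|$ of $A_d(z)$ in $L^1$. The first claim follows.

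Finally, dominated convergence gives $A'(1)=E[e^G;\,G<0]=\Phi(-\sigma/2)$, and $A(1)=E[e^G;\,G<0]+P(G\ge0)=2\Phi(-\sigma/2)$. ∎

### 4.3 Concavity gives the drift without further expansions

The drift involves $\{A_d(T_+)-A_d(T_-)\}/h$, so one might expect to need $A_d$ with an error of smaller order than $h$. However, when concave functions converge pointwise to a differentiable function, their slopes converge too. This fact is classical (Rockafellar, 1970, Sections 24 and 25), and inequality (4.5) below is all that we use of it. The concavity of $z\mapsto 1\wedge z$ has served a different purpose in the comparison of pseudo-marginal algorithms (Andrieu and Vihola, 2016).

Call a move *long* if $R>d^{1/4}$, that is, if it shifts each coordinate by more than $d^{-1/4}$. Let $\xi$ be the increment of the first coordinate in one iteration, replaced by $0$ if the move is long. Let $m_d(x)$ and $v_d(x)$ be the expectations of $\xi$ and $\xi^2$ when the current state is $x$.

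**Lemma 4.3.** *With $m_d$ and $v_d$ evaluated at $(X_1,\dots,X_d)\sim\pi_d$,*

$$
E\big|d\,m_d-\tfrac12g\,s(X_1)\big|\to0,\qquad E\big|d\,v_d-g\big|\to0 .
$$

*Proof.* Put $\Delta_\pm=(T_\pm-1)/(\pm h)$, so that $f(X_1)\Delta_\pm=\int_0^1f'(X_1\pm uh)\,\mathrm du$. Since $\int|f'|\le\sqrt{\mathbb I}$ and translation is continuous in $L^1(\mathbb R)$,

$$
E|\Delta_\pm|\le\sqrt{\mathbb I},\qquad E|\Delta_\pm-s(X_1)|\to0\quad\text{as }h\to0. \tag{4.2}
$$

Let $\kappa_\pm$ be the slope of the chord of $A_d$ between $1$ and $T_\pm$, or the right derivative at $1$ if $T_\pm=1$. The chord between $0$ and $1$ has slope $A_d(1)$. By concavity and monotonicity,

$$
A_d(T_\pm)=A_d(1)\pm h\,\kappa_\pm\Delta_\pm,\qquad 0\le\kappa_\pm\le A_d(1)\le1. \tag{4.3}
$$

Now $d\,m_d$ and $d\,v_d$ are the integrals over $r\le d^{1/4}$, against the law of $R$, of

$$
\begin{aligned}
D_d(r)&=\frac{r^2}{2h}\{A_d(T_+)-A_d(T_-)\}=\frac{r^2}2(\kappa_+\Delta_++\kappa_-\Delta_-),\\
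Q_d(r)&=\frac{r^2}2\{A_d(T_+)+A_d(T_-)\},
\end{aligned} \tag{4.4}
$$

respectively.

*The limit for fixed $r$.* Let $0<\delta<1$. By (4.2), the event $|T_\pm-1|<\delta$ has probability tending to one. On this event, concavity gives

$$
\frac{A_d(1+\delta)-A_d(1)}\delta\ \le\ \kappa_\pm\ \le\ \frac{A_d(1)-A_d(1-\delta)}\delta. \tag{4.5}
$$

Let $d\to\infty$ and then $\delta\to0$. Lemma 4.2 shows that $\kappa_\pm\to A'(1)=\alpha(r)/2$ in probability. Together with (4.2) and (4.3), this yields

$$
D_d(r)\to\tfrac12r^2\alpha(r)\,s(X_1),\qquad Q_d(r)\to r^2\alpha(r)\qquad\text{in }L^1. \tag{4.6}
$$

*Integration over $r$.* If $r\le d^{1/4}$, then $h\le1$. From $1\wedge W\le\sqrt W$ and Lemma 4.1(b),

$$
EA_d(1)\le\rho(h)^{d-1}\le e^{-cr^2/2}.
$$

Since $A_d(1)$ is independent of $\Delta_\pm$, (4.2) and (4.3) give

$$
E|D_d(r)|+E|Q_d(r)|\le\big(1+2\sqrt{\mathbb I}\big)\,r^2e^{-cr^2/2}.
$$

Consequently the two quantities

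$$
E\big|\mathbf 1_{\{r\le d^{1/4}\}}D_d(r)-\tfrac12r^2\alpha(r)s(X_1)\big|,\qquad E\big|\mathbf 1_{\{r\le d^{1/4}\}}Q_d(r)-r^2\alpha(r)\big|
$$

are bounded uniformly in $r$ and $d$. By (4.6) they tend to zero for each $r$. Their integrals against the law of $R$ therefore tend to zero, whatever that law is. By Fubini's theorem and (2.1), these integrals bound the two expectations in the lemma. ∎

### 4.4 Proof of Theorem 1

Let $\xi_k$ be the truncated increment $\xi$ at iteration $k$. Define the martingale $M^d$ and the remainder $\eta^d$ by

$$
M^d_t=\sum_{k=1}^{[dt]}\{\xi_k-m_d(X^d_{k-1})\},\qquad U^d_t=U^d_0+M^d_t+\eta^d_t+\frac g2\int_0^ts(U^d_u)\,\mathrm du. \tag{4.7}
$$

*The martingale.* Both $|\xi_k|$ and $|m_d|$ are at most $d^{-1/4}$. By stationarity and Lemma 4.3, the sum of the conditional variances satisfies

$$
E\bigg|\sum_{k=0}^{[dt]-1}(v_d-m_d^2)(X^d_k)-\frac{g\,[dt]}d\bigg|\le t\,E|d\,v_d-g|+t\,d^{-1/4}E|d\,m_d|\to0 .
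$$

The invariance principle gives $M^d\Rightarrow\sqrt g\,B$. Its hypotheses remain true after conditioning on any event $\{U^d_0\in C\}$ with $\int_Cf>0$, because that event is determined at time $0$ and its probability does not depend on $d$. Hence $(U^d_0,M^d)\Rightarrow(U_0,\sqrt g\,B)$, with independent components.

*The remainder.* Fix an integer $N\ge1$. Using $1\wedge z\le\sqrt z$ again, the probability that a given iteration accepts a long move is at most

$$
\sup_{h>d^{-1/4}}\rho(h)^d\le e^{-c\sqrt d}.
$$

So, outside an event of probability at most $dNe^{-c\sqrt d}$, the first $dN$ increments of the first coordinate are exactly the $\xi_k$. Also, $\sum_{k<[dt]}m_d(X^d_k)$ is within $d^{-1/4}$ of $\int_0^td\,m_d(X^d_{[du]})\,\mathrm du$. Outside the exceptional event we thus have

$$
\sup_{t\le N}|\eta^d_t|\le d^{-1/4}+\frac1d\sum_{k=0}^{dN-1}\big|d\,m_d(X^d_k)-\tfrac12g\,s(X^d_{k,1})\big| .
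$$

The right side tends to zero in mean, by stationarity and Lemma 4.3. Therefore

$$
U^d_0+M^d+\eta^d\Rightarrow U_0+\sqrt g\,B .
$$

*The limit.* Since $s$ is Lipschitz, Picard iteration gives, for each $w\in D[0,\infty)$, a unique solution $y=\Gamma w$ of

$$
y_t=w_t+\frac g2\int_0^ts(y_u)\,\mathrm du,
$$

and shows that $\Gamma$ is measurable. By Gronwall's inequality,

$$
\sup_{t\le N}|(\Gamma w)_t-(\Gamma\tilde w)_t|\le e^{gKN/2}\sup_{t\le N}|w_t-\tilde w_t| .
$$

Skorohod convergence to a continuous path is locally uniform, so $\Gamma$ is continuous at every continuous path. By (4.7) and the continuous mapping theorem,

$$
U^d=\Gamma(U^d_0+M^d+\eta^d)\Rightarrow\Gamma(U_0+\sqrt g\,B),
$$

and the last process is the solution of (4.1). ∎

## 5 Diffusion limit for target densities with bounded supports

Let $f_X$ be a density on a bounded interval $(a,b)$. Dey and Bhattacharya (2019) run additive TMCMC on the logit scale. The coordinate density is then

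$$
f_Y(y)=f_X(\tau(y))\,\tau'(y),\qquad \tau(y)=\frac{a+be^y}{1+e^y}.
$$

Let $U^d$ be the sped up first coordinate of the stationary chain for $f_Y$, and let $V^d=\tau(U^d)$ be the same process on the original scale. Write $s_Y=(\log f_Y)'$, and compute $g(\ell)$ from (2.1) with $f=f_Y$. The next result contains their Theorems 2 and 3.

**Theorem 2.** *Suppose that $f_X$ is positive and differentiable on $(a,b)$, and that $s_X=(\log f_X)'$ is Lipschitz there. For every proposal distribution, the conclusion of Theorem 1 holds with $f=f_Y$. Moreover $V^d\Rightarrow V$, where $V_0\sim f_X$ and*

$$
\frac{(b-a)\,\mathrm dV_t}{(V_t-a)(b-V_t)}=g(\ell)^{1/2}\,\mathrm dB_t+\frac{g(\ell)}2\Big\{s_Y\Big(\log\frac{V_t-a}{b-V_t}\Big)+\frac{a+b-2V_t}{b-a}\Big\}\,\mathrm dt. \tag{5.1}
$$

*Proof.* We have $s_Y(y)=s_X(\tau(y))\,\tau'(y)-\tanh(y/2)$. The functions $s_X\circ\tau$, $\tau'$ and $\tanh$ are bounded and Lipschitz. So $s_Y$ is Lipschitz, and Theorem 1 applies. Since $\tau$ is Lipschitz, $V^d\Rightarrow V=\tau(U)$. Itô's formula gives (5.1), because

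$$
\tau'=\frac{(\tau-a)(b-\tau)}{b-a},\qquad \frac{\tau''}{\tau'}=\frac{a+b-2\tau}{b-a}. \qquad ∎
$$

## 6 Optimal scalings and acceptance rates, including the Cauchy proposal

Define $g^*(\ell)=E\big[2(\ell\epsilon^*)^2\,\Phi(-\ell\epsilon^*/2)\big]$, which depends only on the proposal.

**Theorem 3.** *Under the assumptions of Theorem 1, the stationary acceptance rate tends to $E\,\alpha(\ell\epsilon^*)$. The function $g^*$ attains its maximum on $(0,\infty)$. For any maximizer $\ell^*$, the diffusion speed is greatest at $\ell_{opt}=\ell^*/\sqrt{\mathbb I}$, where the limiting acceptance rate is*

$$
\alpha_{opt}=2\,E\,\Phi(-\ell^*\epsilon^*/2).
$$

*Proof.* Given $R=r$, the acceptance rate is $EQ_d(r)/r^2$. It is at most $1$ and tends to $\alpha(r)$ by (4.6), so bounded convergence proves the first claim.

The function $r\mapsto2r^2\Phi(-r/2)$ is positive, bounded and continuous on $(0,\infty)$, and tends to zero at both ends. By bounded convergence $g^*$ has the same properties, so it attains its maximum. The remaining claims follow from $g(\ell)=g^*(\ell\sqrt{\mathbb I})/\mathbb I$. ∎

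Taking $f=f_Y$ gives the same statement for bounded supports.

Dey and Bhattacharya (2019) conjectured that these formulas remain valid for the Cauchy proposal, for which they evaluated $\alpha_{opt}$ numerically as 0.380. Theorems 1 to 3 prove this conjecture, together with the diffusion limit behind it.

## 7 Summary and conclusion

We have obtained the diffusion limit of additive TMCMC from one approximation, the pointwise convergence of the concave function $A_d$. Inequality (4.5) turns this into convergence of the drift, and so replaces the second round of Taylor expansions in the earlier proof. Inequality (4.3) bounds the drift by the acceptance probability, which decays fast enough in the step length to make moments of the proposal unnecessary.

The one-step estimates are needed only in $L^1$ under the target. Test functions, generator convergence theorems and a separate tightness argument are thereby avoided. As in Dey and Bhattacharya (2019), the results concern $iid$ product targets and chains started at stationarity.
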